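# Exhaustive Balance Sets for Any Number of Criteria – An Exact Topological Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

The balance set of a multicriteria problem is exhaustive if every apportioned balance vector is a balance point. Ehrgott showed that for two criteria this is equivalent to connectedness. For more criteria he gave a sufficient condition involving convexity. We prove necessary and sufficient conditions for any number of continuous objectives on a compact set, assuming only that the problem is unbalanced. The main criterion asks that one cohomology group vanish for each face of the nonnegative orthant. It is the case $t=0$ of a theorem that decides whether all apportioned balance vectors lie within distance $t$ of balance points, where distance means largest gain plus largest loss.

We also consider sets of known balance points that include a point on each axis. The error with which such a set represents all apportioned balance vectors, respecting zero weights, does not depend on the underlying problem. Among permutation invariant norms, this property determines the distance on trade-off vectors up to a factor.

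## 1 Introduction

The balance space approach of Galperin [7] describes a multicriteria problem through the deviations of its objectives from their global minima. A decision maker prescribes proportions for these deviations and receives the smallest attainable bounds having those proportions. Ehrgott [5] asked when these bounds are efficient for every choice of proportions. He settled the bicriteria case. For three or more criteria he asked for results with weaker convexity assumptions and for verifiable hypotheses. This paper answers both questions.

The rest of this section contains definitions and earlier results. In Section 2 we construct a nonexpansive retraction onto the apportioned balance vectors. Section 3 uses it to relate sets of weights to neighbourhoods of balance points. The main results are in Section 4. Section 5 shows what can be certified from known balance points, and Section 6 concludes.

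Let $X\subset\mathbb R^n$ be nonempty and compact, let $m\ge2$, and consider

$$\min_{x\in X} f(x)=(f_1(x),\dots,f_m(x)) \tag{1}$$

with $f$ continuous. Put $c_i^0=\min_X f_i$. The attainable bounds on the deviations form the closed set

$$K=f(X)-c^0+\mathbb R^m_+\subseteq\mathbb R^m_+ .$$

Throughout, (1) is *unbalanced*, that is, $0\notin K$. Vectors are ordered componentwise. The minimal elements of $K$ are the *balance points*, and they form the *balance set* $\Upsilon$. This bounded set is a translate of the set of efficient outcomes [6], and $K=\Upsilon+\mathbb R^m_+$.

Let $\Lambda=\{\lambda\in\mathbb R^m_+:\sum_i\lambda_i=1\}$. The *apportioned balance number* of $\lambda\in\Lambda$ is

$$\eta_0(\lambda)=\min\{r\ge0:r\lambda\in K\},$$

with value $\infty$ if there is no such $r$. When it is finite, we say that the *apportioned balance vector* $a(\lambda)=\eta_0(\lambda)\lambda$ exists. These vectors form the set

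$$\Upsilon_A=\{a\in K:\theta a\notin K\text{ for }0\le\theta<1\}\supseteq\Upsilon. \tag{2}$$

The balance set is *exhaustive* if $\Upsilon_A=\Upsilon$. The main results of [5] are the following.

- For $m=2$, $\Upsilon$ is exhaustive if and only if it is connected [5, Theorem 3].
- For any $m$, $\Upsilon$ is exhaustive if $K$ is convex, $\Upsilon$ is closed, and $\hat c_je_j\in\Upsilon$ for all $j$ [5, Theorem 5]. Here $e_j$ is the $j$th unit vector and $\hat c_j=\max_{\eta\in\Upsilon}\eta_j$.

The topology of efficient sets has been studied extensively. Contractibility was proved by Peleg [13] under convexity and by Benoist [1] under generalized convexity. It does not imply exhaustiveness, even if $\Upsilon$ meets every axis (Example 1). Hamada et al. [9] describe Pareto sets of strongly convex problems by means of simplices, and Hamada and Goto [8] test for such structure numerically with persistent homology. Tu et al. [15] parametrize weak Pareto surfaces by rays. Jiang, Sattigeri and Chen [10] parametrize the front itself, assuming among other things that all constraints of the min-max problem are active. We know of no earlier extension of Ehrgott's equivalence to $m\ge3$.

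We shall also measure how far $\Upsilon$ is from being exhaustive. Write $y^+$ for the componentwise positive part of $y$, and define

$$\|y\|=\|y^+\|_\infty+\|(-y)^+\|_\infty . \tag{3}$$

Thus $\|y-z\|$ is the largest gain plus the largest loss in passing from $y$ to $z$. Equivalently, $\|y\|$ is the length of the shortest interval containing $0$ and all $y_i$. This is the norm familiar from tropical geometry, and it lies between $\|y\|_\infty$ and $2\|y\|_\infty$.

**Definition 1** *For $t\ge0$ let*

$$\Upsilon(t)=\{y\in K:\|y-\eta\|\le t\text{ for some }\eta\in\Upsilon\}.$$

*The balance set is $t$-exhaustive if $\Upsilon_A\subseteq\Upsilon(t)$.*

Since $\Upsilon(0)=\Upsilon$, the case $t=0$ is exhaustiveness. Theorem 1 characterizes $t$-exhaustiveness for all $m$ and $t$.

We write $M=\{1,\dots,m\}$, and $I$ always denotes a nonempty subset of $M$. The support of $y$ is $\operatorname{supp}y=\{i:y_i\ne0\}$. We put

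$$\mathbb R^I=\{y\in\mathbb R^m:\operatorname{supp}y\subseteq I\},\quad \mathbb R^I_+=\mathbb R^I\cap\mathbb R^m_+,\quad \Lambda_I=\Lambda\cap\mathbb R^I,\quad \mathbf 1_I=\sum_{i\in I}e_i .$$

## 2 A Retraction onto the Apportioned Balance Vectors

We begin with elementary properties of $\Upsilon_A$.

**Lemma 1**

1. *For $a\in K$ the following are equivalent:*
   - *$a\notin\Upsilon_A$;*
   - *$(a-\varepsilon\mathbf 1_M)^+\in K$ for some $\varepsilon>0$;*
   - *some $w\in K$ satisfies $w\le a$ and $w_i<a_i$ for all $i\in\operatorname{supp}a$.*
2. *The function $\eta_0:\Lambda\to(0,\infty]$ is continuous. The map $\lambda\mapsto a(\lambda)$ is a homeomorphism from $\{\eta_0<\infty\}$ onto $\Upsilon_A$, with inverse $\pi(y)=y/\sum_iy_i$.*
3. *The following are equivalent:*
   - *$\Upsilon_A$ is bounded;*
   - *$a(\lambda)$ exists for all $\lambda\in\Lambda$;*
   - *$\Upsilon$ meets every coordinate axis;*
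   - *any $m-1$ of the objectives have a common minimizer.*

**Proof:**

1. The vectors $\theta a$ with $0\le\theta<1$ and $(a-\varepsilon\mathbf 1_M)^+$ satisfy the inequalities required of $w$. Conversely, every such $w$ lies below both vectors when $\theta$ is close to $1$ and $\varepsilon$ is small. Now use (2) and $K+\mathbb R^m_+=K$.

2. The set $\{\eta_0\le r\}=\{\lambda\in\Lambda:r\lambda\in K\}$ is closed, so $\eta_0$ is lower semicontinuous. If $\eta_0(\lambda)<r<\infty$, then $r\mu\ge a(\lambda)$ for all $\mu\in\Lambda$ near $\lambda$, and so $\eta_0(\mu)\le r$. This gives upper semicontinuity. Finally, $\pi(a(\lambda))=\lambda$.

3. For strictly positive $\lambda$ the vector $a(\lambda)$ exists, and $\eta_0(\lambda)=\sum_ia_i(\lambda)$. If $\Upsilon_A$ is bounded, then $\eta_0$ is bounded on a dense subset of $\Lambda$, hence everywhere. Conversely, if all $a(\lambda)$ exist, then $\Upsilon_A$ is compact by part 2.

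   The vector $a(e_j)$ exists exactly when $K$ meets the $j$th axis, that is, when the $f_i$ with $i\ne j$ have a common minimizer. It is then a balance point. Moreover, $\eta_0(\lambda)\le\eta_0(e_j)/\lambda_j$ whenever $\lambda_j>0$. The remaining equivalences follow. □

Suppose that $K\cap\mathbb R^I\neq\emptyset$. For $y\in\mathbb R^I_+$ define

$$\sigma_I(y)=\min\{s\in\mathbb R:(y+s\mathbf 1_I)^+\in K\},\qquad P_I(y)=(y+\sigma_I(y)\mathbf 1_I)^+ .$$

The minimum exists, since the set of admissible $s$ is nonempty, closed and, because $0\notin K$, bounded below. This is the scalarization of Pascoletti and Serafini [12], truncated at the coordinate hyperplanes. The estimate below adapts the link between order preservation and nonexpansiveness observed by Crandall and Tartar [3].

**Lemma 2** *The map $P_I$ is a retraction of $\mathbb R^I_+$ onto $\Upsilon_A\cap\mathbb R^I$, and*

$$\|P_I(y)-P_I(z)\|\le\|y-z\|\qquad(y,z\in\mathbb R^I_+). \tag{4}$$

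*If $y\in K\cap\mathbb R^I$, then $P_I(y)\le y$.*

**Proof:**
We have $P_I(y)\in K\cap\mathbb R^I$, and for every $\varepsilon>0$

$$(P_I(y)-\varepsilon\mathbf 1_M)^+=(y+(\sigma_I(y)-\varepsilon)\mathbf 1_I)^+\notin K.$$

Hence $P_I(y)\in\Upsilon_A$ by Lemma 1. If $y\in K$, then $\sigma_I(y)\le0$, so $P_I(y)\le y$. If $y\in\Upsilon_A$, then $\sigma_I(y)=0$ by Lemma 1, so $P_I(y)=y$.

It remains to prove (4), which also gives continuity. Let $u=\|(y-z)^+\|_\infty$ and $v=\|(z-y)^+\|_\infty$. From $y\le z+u\mathbf 1_I$ and $z\le y+v\mathbf 1_I$ we obtain

$$-u\le d\le v,\qquad\text{where }d=\sigma_I(y)-\sigma_I(z).$$

For $i\in I$, the difference $(y_i+\sigma_I(y))-(z_i+\sigma_I(z))$ lies in $[d-v,d+u]$, and this interval contains $0$. For real $\alpha,\beta$ the number $\alpha^+-\beta^+$ lies between $0$ and $\alpha-\beta$. So all components of $P_I(y)-P_I(z)$ lie in the same interval. Its length is $u+v=\|y-z\|$. □

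## 3 Weights and Neighbourhoods of Balance Points

Besides $\Upsilon(t)$ we use neighbourhoods that make no reference to $K$. For $S\subseteq\mathbb R^m_+$ let

$$B_I(S,t)=\{y\in\mathbb R^I_+:\|y-\eta\|\le t\text{ for some }\eta\in S\cap\mathbb R^I\}.$$

Both kinds of neighbourhood have the homotopy type of the set of weights leading into them.

**Proposition 1** *Let $t\ge0$ and $S\subseteq\Upsilon$. Let $Z$ be either $\Upsilon(t)\cap\mathbb R^I$ or $B_I(S,t)$. Then $Z$ is homotopy equivalent to*

$$\{\lambda\in\Lambda_I:a(\lambda)\text{ exists and lies in }Z\}. \tag{5}$$

**Proof:**
By Lemma 1, the set (5) is homeomorphic to $Z\cap\Upsilon_A$. We may assume $Z\ne\emptyset$. We show that $Z\cap\Upsilon_A$ is a deformation retract of $Z$.

1. Let $Z=\Upsilon(t)\cap\mathbb R^I$ and $P=P_M$. For $y\in Z$ choose $\eta\in\Upsilon$ with $\|y-\eta\|\le t$. Since $P(\eta)=\eta$, inequality (4) gives $\|P(y)-\eta\|\le t$. Balls are convex, so the segment from $y$ to $P(y)$ stays within distance $t$ of $\eta$. As $P(y)\in K$ and $0\le P(y)\le y$, it also stays in $K\cap\mathbb R^I$.

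2. Let $Z=B_I(S,t)$. Then $S\cap\mathbb R^I\ne\emptyset$, so $P=P_I$ is defined. For $y\in Z$ choose $\eta\in S\cap\mathbb R^I$ with $\|y-\eta\|\le t$. Again the segment from $y$ to $P(y)$ stays within distance $t$ of $\eta$, and it lies in $\mathbb R^I_+$.

In both cases $(y,s)\mapsto(1-s)y+sP(y)$ is the required deformation. □

**Definition 2** *For $q\ge0$, a set has a $q$-hole if its $q$th reduced Čech cohomology group with integer coefficients is nonzero. It has a $(-1)$-hole if it is empty.*

A nonempty set has a $0$-hole exactly when it is disconnected. Beyond this we need three standard facts: holes are invariant under homotopy equivalence, a contractible set has no holes, and a set that retracts onto a $q$-sphere has a $q$-hole. The next lemma is the classical no-retraction argument.

**Lemma 3** *Let sets $G_I\subseteq\Lambda_I$ be given for all $I$, with $G_J\subseteq G_I$ whenever $J\subseteq I$. If no $G_I$ has an $(|I|-2)$-hole, then $G_I=\Lambda_I$ for all $I$.*

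**Proof:**
We use induction on $|I|$. For $|I|=1$, $G_I$ is a nonempty subset of a singleton. Let $|I|\ge2$. By induction, $G_I$ contains the relative boundary of $\Lambda_I$, which is an $(|I|-2)$-sphere. If $G_I$ missed a relative interior point, radial projection from that point would retract $G_I$ onto this sphere. Then $G_I$ would have an $(|I|-2)$-hole. □

## 4 Characterizations of Exhaustive Balance Sets

We can now prove the main theorem. It requires no convexity, and $\Upsilon$ need not be closed.

**Theorem 1** *For an unbalanced problem (1) with any number $m\ge2$ of objectives and any $t\ge0$, the following are equivalent.*

*(a) $\Upsilon$ is $t$-exhaustive.*

*(b) For every $I$, the set $\Upsilon(t)\cap\mathbb R^I$ is contractible.*

*(c) For every $I$, the set $\Upsilon(t)\cap\mathbb R^I$ has no $(|I|-2)$-hole.*

*In particular, $\Upsilon$ is exhaustive if and only if no $\Upsilon\cap\mathbb R^I$ has an $(|I|-2)$-hole. The Hausdorff distance between $\Upsilon_A$ and $\Upsilon$ in the norm (3) equals the infimum of all $t$ satisfying (c), with $\inf\emptyset=\infty$.*

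**Proof:**
Let $G_I$ be the set (5) for $Z=\Upsilon(t)\cap\mathbb R^I$. These sets increase with $I$.

Assume (a). Then $\Upsilon_A$ is bounded, so every $a(\lambda)$ exists by Lemma 1. Hence $G_I=\Lambda_I$, and Proposition 1 gives (b). Clearly (b) implies (c).

Assume (c). By Proposition 1, no $G_I$ has an $(|I|-2)$-hole. Lemma 3 gives $G_M=\Lambda$, which implies (a).

Finally, since $\Upsilon\subseteq\Upsilon_A$, the Hausdorff distance is the infimum of all $t$ satisfying (a). □

By Lemma 1, the conditions with $|I|=1$ say that any $m-1$ objectives have a common minimizer, and the Hausdorff distance is finite exactly in that case. For $m=2$ these conditions always hold. With $t=0$ the only remaining condition is that $\Upsilon$ be connected, so we recover [5, Theorem 3].

Our examples have the following form. Take a compact set $X\subset\mathbb R^m_+\setminus\{0\}$ of pairwise incomparable points that meets every coordinate hyperplane, and let $f(x)=x$. Then $c^0=0$ and $\Upsilon=X$.

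**Example 1** For $m\ge3$, none of the $2^m-1$ conditions in (c) can be omitted, even when $t=0$. Fix $I$, let $q$ be the barycentre of $\Lambda_I$, and let $U$ be the open Euclidean ball of radius $1/(2m)$ about $q$. Take $X=\Lambda\setminus U$. At most one vertex is removed, so $X$ meets every coordinate hyperplane.

If $J\not\supseteq I$, then $\Upsilon\cap\mathbb R^J=\Lambda_J$. If $J\supseteq I$, pushing points away from $q$ shows that $\Upsilon\cap\mathbb R^J$ is a deformation retract of $\Lambda_J\setminus\{q\}$. For $J\supsetneq I$ the latter set is star-shaped about any $e_j$ with $j\in J\setminus I$. For $J=I$ it has an $(|I|-2)$-hole. Thus exactly one condition fails.

**Example 2** Let $m=3$ and let $X$ be the union of the three edges of $\Lambda$. Then $\Upsilon$ is connected and meets all axes. Up to permutations, the apportioned balance vectors are $(s,1-s,h)$ with $0\le h\le\min\{s,1-s\}$. Such a vector is at distance $h\le\frac12$ from $(s,1-s,0)\in\Upsilon$. On the other hand,

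$$\|(\tfrac12,\tfrac12,\tfrac12)-(s,1-s,0)\|=\tfrac12+|s-\tfrac12| .$$

So the Hausdorff distance is $\frac12$. By Proposition 1, the conditions for $I\ne M$ hold for all $t$. Hence $\Upsilon(t)$ has a $1$-hole exactly when $t<\frac12$.

Connectedness alone does characterize exhaustiveness if it is required of every trade-off between two objectives, with all other deviations held fixed.

**Theorem 2** *$\Upsilon$ is exhaustive if and only if it meets every coordinate axis and each section*

$$\Upsilon\cap(y+\mathbb R^{\{i,j\}}),\qquad y\in\mathbb R^m,\ i\ne j,$$

*is empty or connected.*

**Proof:**
By Lemma 1 we may assume in both directions that $\Upsilon$ meets every axis. Let $y\in\mathbb R^m_+\setminus K$ and $\mu\in\Lambda$. The ray $y+\mathbb R_+\mu$ then has a first point $y+r\mu$ in $K$, with $r>0$. This point lies in $\Upsilon_A$, because $\theta(y+r\mu)\in K$ with $\theta<1$ would imply $y+\theta r\mu\in K$.

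1. Let $\Upsilon$ be exhaustive, and hence compact by Lemma 1. Let $\Sigma$ be a nonempty section. We may choose $y$ with $y_i=y_j=0$, so that $0\le y\le\eta$ for all $\eta\in\Sigma$. If $y\in K$, then $\Sigma=\{y\}$. Otherwise each ray $y+\mathbb R_+\mu$ with $\mu\in\Lambda_{\{i,j\}}$ contains a point of $\Upsilon_A=\Upsilon$. It contains only one, since balance points are incomparable. Thus $\eta\mapsto\pi(\eta-y)$ is a continuous bijection from the compact set $\Sigma$ onto a segment. It is a homeomorphism, so $\Sigma$ is connected.

2. Let $\Upsilon$ not be exhaustive. Choose $a\in\Upsilon_A\setminus\Upsilon$ whose support $I$ has the fewest elements. Among all $z\in K$ with $z\le a$, choose one for which $T=\{k:z_k<a_k\}$ is maximal. Then $T\neq\emptyset$, and $T\subsetneq I$ by Lemma 1. Pick $i\in T$ and $j\in I\setminus T$, and put $w=(a+z)/2$. Then $w\in K\setminus\Upsilon$ and $\operatorname{supp}w=I$. By maximality of $T$,

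   $$\text{no }v\in K\text{ satisfies }v\le w\text{ and }v_j<w_j. \tag{6}$$

   Let $y$ arise from $w$ by setting components $i$ and $j$ to zero. By (6), $y\notin K$. The first points of $K$ on $y+\mathbb R_+e_i$ and $y+\mathbb R_+e_j$ lie in $\Upsilon_A$ and have smaller support than $a$. They therefore belong to $\Sigma=\Upsilon\cap(y+\mathbb R^{\{i,j\}})$. Consequently the relatively open sets

   $$\{\eta\in\Sigma:\eta_j<w_j\}\quad\text{and}\quad\{\eta\in\Sigma:\eta_i<w_i\}$$

   are both nonempty. They are disjoint by (6). They cover $\Sigma$, because a balance point $\eta\ge w$ would equal $w$. So $\Sigma$ is disconnected. □

Under convexity, or a weakening of it, only the axes need to be checked. Recall that a quasiconvex function $g$ is *explicitly quasiconvex* if $g(x')<g(x)$ implies $g((1-s)x+sx')<g(x)$ for $0<s<1$. The proof uses a segment argument that is customary for such functions, cf. [11].

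**Theorem 3** *Suppose that $K$ is convex, or that $X$ is convex and all $f_i$ are explicitly quasiconvex. Then $\Upsilon$ is exhaustive if and only if any $m-1$ of the objectives have a common minimizer.*

**Proof:**
Necessity follows from Lemma 1. For sufficiency, let $a\in K\setminus\Upsilon$. There are $x\in X$ and $j$ such that $y=f(x)-c^0\le a$ and $y_j<a_j$. Let $x'$ minimize all $f_i$ with $i\neq j$. For $0<s<1$ define, in the two cases respectively,

$$w=(1-s)y+s(f(x')-c^0),\qquad w=f((1-s)x+sx')-c^0 .$$

Then $w\in K$. For $i\ne j$ we have $w_i<y_i$ if $y_i>0$, and $w_i=0$ if $y_i=0$. For small $s$ we also have $w_j<a_j$. Lemma 1 gives $a\notin\Upsilon_A$. □

This contains [5, Theorem 5] and removes its closedness assumption. Its third assumption turns out to be necessary, and it can be verified directly. A balance point $re_j$ forces $\eta_j\le r$ for all $\eta\in\Upsilon$, so that assumption just says that $\Upsilon$ meets every axis. By Lemma 1 this is equivalent to

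$$\min_{x\in X}\sum_{i\ne j}f_i(x)=\sum_{i\ne j}c_i^0\qquad(j=1,\dots,m).$$

For linear objectives on a polytope, $2m$ linear programs therefore decide exhaustiveness.

## 5 Certificates from Known Balance Points

In an interactive procedure only some balance points are known. One would like to know how well they represent the answers to all possible weights. A zero weight forbids any deviation, so the representing point should respect it. The next theorem decides this from the known points alone.

The error considered here is a variant of the coverage error of Sayın [14]. Homological certificates of coverage were used for sensor networks by de Silva and Ghrist [4]. Bounds on an unknown bicriteria front in terms of a sample appear in [2].

**Theorem 4** *Let $S\subseteq\Upsilon$ and $t\ge0$. The following are equivalent.*

*(a) For every $\lambda\in\Lambda$, the vector $a(\lambda)$ exists and lies within distance $t$ of some $\eta\in S$ with $\operatorname{supp}\eta\subseteq\operatorname{supp}\lambda$.*

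*(b) Every $B_I(S,t)$ is contractible.*

*(c) No $B_I(S,t)$ has an $(|I|-2)$-hole.*

**Proof:**
Let $G_I$ be the set (5) for $Z=B_I(S,t)$. The sets $B_I(S,t)$ increase with $I$. Hence so do the $G_I$, and (a) is equivalent to $G_I=\Lambda_I$ for all $I$. By Proposition 1 this implies (b), and (b) implies (c). Proposition 1 and Lemma 3 show that (c) implies (a). □

For finite $S$, condition (c) concerns finite unions of polytopes and involves neither $X$ nor $f$. It certifies that $\Upsilon$ is $t$-exhaustive. It also certifies that every balance point, known or not, is within distance $t$ of $S$.

If $S\subseteq\Upsilon$ meets every axis, define its *representation error* by

$$E(S)=\sup_{a\in\Upsilon_A}\ \inf\{\|a-\eta\|:\eta\in S,\ \operatorname{supp}\eta\subseteq\operatorname{supp}a\}. \tag{7}$$

**Corollary 1** *If $S$ meets every axis, then $E(S)$ has the same value for all unbalanced problems (1) whose balance set contains $S$. For finite $S$ it can be evaluated on the problem $X=S$, $f(x)=x$.*

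**Proof:**
$E(S)$ is the infimum of all $t$ satisfying Theorem 4(a), and hence of all $t$ satisfying Theorem 4(c). The latter condition depends only on $S$. □

This independence singles out the norm (3). Call $y$ a *trade-off vector* if $\min_iy_i\le0\le\max_iy_i$. By Lemma 1, every difference of two points of $\Upsilon_A$ is a trade-off vector, so no other vectors enter (7).

**Theorem 5** *Let $N$ be a norm on $\mathbb R^m$ that is invariant under permutations of the coordinates, with $N(e_1)=1$. Define $E_N$ by (7) with $N$ in place of $\|\cdot\|$. Then $E_N(S)$ is independent of the problem for every finite set $S$ of balance points meeting all axes if and only if $N(y)=\|y\|$ for all trade-off vectors $y$.*

**Proof:**
Sufficiency follows from Corollary 1. For necessity we compare problems with $f(x)=x$, as in Section 4.

1. Let $S=\{e_1,\dots,e_m\}$ and $0<\varepsilon<1$. Take
$$X=S\cup\{\varepsilon(e_i+e_j):i\ne j\}.$$
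By (2), a vector $a\in\Upsilon_A$ has no component above $1$ and at most one above $\varepsilon$. If $a_i$ is its largest component, then $N(a-e_i)\le1+m\varepsilon$. Since $\varepsilon$ is arbitrary, the common value $E_N(S)$ is at most $1$.

   For $X=S$, every $\mathbf 1_I$ belongs to $\Upsilon_A$. By symmetry, $N(\mathbf 1_I-e_i)$ is the same for all $i\in I$. Hence
   $$N(\mathbf 1_J)\le1\qquad\text{for all }J\subsetneq M. \tag{8}$$
   By convexity, $N(z)\le\|z\|_\infty$ for every $z\ge0$ with a zero component. For a trade-off vector $y$ this gives
   $$N(y)\le N(y^+)+N((-y)^+)\le\|y\|.$$

2. Let $d=N(e_1-e_2)$, so that $d\le2$. We show that $d=2$. Take $S=\{e_1,e_2,\varepsilon e_3,\dots,\varepsilon e_m\}$. For $X=S$ we have $e_1+e_2\in\Upsilon_A$, so $E_N(S)\ge1$.

   For $X=\operatorname{conv}S$ we have $\Upsilon_A=X$. Write $a\in X$ as
   $$a=\mu_1e_1+\mu_2e_2+\varepsilon\sum_{k\ge3}\mu_ke_k,\qquad\mu\in\Lambda .$$
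   By symmetry assume $\mu_1\ge\mu_2$, and put $\nu=\mu_1+\mu_2$. If $\nu\ge\frac12$, then $a_1>0$ and
   $$N(a-e_1)\le\frac{\nu d}{2}+(1-\nu)(1+\varepsilon)\le\frac12+\frac d4+\varepsilon .$$
   If $\nu<\frac12$, then $a_k>0$ for some $k\ge3$, and $N(a-\varepsilon e_k)\le\frac12+2\varepsilon$. Thus $1\le E_N(S)\le\frac12+\frac d4+2\varepsilon$. Letting $\varepsilon\to0$ gives $d=2$.

3. Choose a linear functional $\ell$ with $|\ell|\le N$ and $\ell(e_1-e_2)=2$. Then $\ell(e_1)=1$ and $\ell(e_2)=-1$. For $k\ge3$, (8) gives $\ell(e_1+e_k)\le1$ and $\ell(e_2+e_k)\ge-1$, so $\ell(e_k)=0$. Hence $N(y)\ge y_1-y_2$ for all $y$. By symmetry, $N(y)\ge\max_iy_i-\min_iy_i$. For trade-off vectors the right side is $\|y\|$. □

In particular, for $m\ge3$ Corollary 1 fails for every $\ell_p$ norm.

The requirement that any $m-1$ objectives share a minimizer is restrictive. Theorem 4 also applies without it if the decision maker first concedes deviations $p$ and apportions only the excess.

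**Corollary 2** *Let $p\in\mathbb R^m_+\setminus K$. Every ray $p+\mathbb R_+\lambda$ with $\lambda\in\Lambda$ contains a balance point if and only if no $\Upsilon\cap(p+\mathbb R^I_+)$ has an $(|I|-2)$-hole.*

**Proof:**
The objectives $(f_i-c_i^0-p_i)^+$ have minimum $0$. They define an unbalanced problem whose set of attainable bounds is $\{y\ge0:p+y\in K\}$. The set $S=(\Upsilon-p)\cap\mathbb R^m_+$ consists of balance points of this problem. Apply Theorem 4 to $S$ with $t=0$. □

**Example 3** Let $X$ be the Euclidean unit ball in $\mathbb R^3$ and $f(x)=x$. No two objectives share a minimizer, so $\Upsilon$ is not exhaustive. Take $p=(0.4,0.4,0.4)$, which corresponds to the point $(-0.6,-0.6,-0.6)$ outside the ball. Since $2\cdot0.6^2<1$, every ray from this point in a direction $\lambda\in\Lambda$ enters the ball while all coordinates are still negative. The entry point is efficient, so the conditions of Corollary 2 hold.

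## 6 Conclusions

For unbalanced problems with continuous objectives on a compact set, the connectedness criterion of [5] extends to any number of criteria. One may test either one cohomology group for each face of the orthant, or the axes together with connectedness of the two-dimensional coordinate sections. In the norm (3), the first test remains exact at every tolerance. Its version for known balance points gives their representation error without further information on the problem.

We have not addressed the cost of evaluating these conditions when $m$ is large. It would also be of interest to use the holes of $B_I(S,t)$ to select the next weights proposed to the decision maker.
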